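# The price of an unknown horizon in offline-to-online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline-to-online learner is judged against both the optimal policy and the logging policy. If it knows when it will be judged, it can fall behind the logging policy early and recover in time. We determine what is lost without this knowledge.

For guarantees in expectation, the loss is a logarithmic slowdown, in every episodic decision problem. We give a black-box algorithm whose expected reward in each round $t$ interpolates between the average rewards of horizon-aware algorithms tuned to horizons of order $t/\log t$. The logarithm is necessary.

For guarantees that hold with probability $1-\delta$, the slowdown is $1/\delta$. We show that this is necessary by finding, up to logarithms, the full trade-off between the two regrets in two-armed linear contextual bandits with Gaussian contexts. In dimension $d$, a learner that knows the horizon $T$ and has $T/\sqrt d$ offline samples can attain the minimax regret and finish no worse than the logging policy. Without that knowledge, the same regret forces it to risk finishing about $\sqrt{dT}$ behind.

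## 1 Introduction

Pessimism protects a learner that is deployed briefly, and optimism rewards one that is deployed for long. Sentenac, Lee and Szepesvári (2025) made this tension precise by tracking two regrets, one against the best arm and one against the policy that produced the offline data. They asked how a learner that does not control the length of its deployment should move from one principle to the other. In finite-armed bandits, their algorithm OtO handles an unknown horizon by doubling a guess, which costs at most a factor of two in its bounds. They expected their results to carry over to contextual bandits and reinforcement learning.

Doubling works for ordinary regret because that regret only grows: a bound at the end of a run also holds in the middle. Regret against the logging policy can rise and then fall. Exploration is an investment, and a horizon-aware algorithm only needs it to pay off by the last round. It is therefore unclear whether horizon-aware guarantees have any counterpart when the horizon is unknown.

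We show that the answer depends on the kind of guarantee.

1. **In expectation, they always do** (Theorem 1). One random schedule, which never looks at rewards, turns guarantees on a whole run into guarantees on every round. It works for all problems, instances and benchmarks at once, and its logarithmic slowdown is optimal.
2. **With high probability, they need not** (Theorem 2). For a standard contextual model we find the optimal regret as a function of the offline sample size, the tolerated loss, the confidence level and what is known about the horizon. An unknown horizon can multiply the regret by $\sqrt d$.

The gap arises because finding out *that* the logging policy can be improved may be much cheaper than finding out *how*. A learner that knows its horizon only has to budget for the first task. A learner that may be stopped at any moment has to budget for the second.

## 2 Related Works

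**Offline-to-online learning.** Chandak, Kitamura and Tan (2026) extend the budget rule of OtO to linear bandits, and also treat unknown horizons by doubling. Chandak et al. (2026) prove upper and lower bounds on the ordinary regret of linear bandits with offline data. Our question is whether the best achievable *pair* of regrets depends on knowing the horizon.

**Conservative exploration.** For $K$ arms and a known horizon, Lattimore (2015) shows that regret $B$ against one arm forces regret of order $KT/B$ against another. Wu et al. (2016) obtain a trade-off of the same order, up to logarithms, under a constraint on all rounds. Kazerouni et al. (2017) and Yang et al. (2022) study that constraint in linear models and MDPs. The latter derive budget lower bounds from regret lower bounds, and our term $d/B$ has the same origin. Garcelon et al. (2020) give upper bounds when the constraint is checked only at given times. Cutkosky et al. (2022) estimate a norm before exploring in order to protect a hinted action, which is the closest precedent for our second algorithm. We know of no earlier polynomial separation between the optimal known-horizon and unknown-horizon trade-offs.

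**Unknown horizons.** For ordinary regret of order $\sqrt T$, the horizon is worth only a constant factor (Besson and Kaufmann, 2018; Harvey et al., 2020).

**Techniques.** Hiding exploration among exploitation, with a probability that grows over time, is an idea from incentivized exploration (Kremer et al., 2014; Sellke and Slivkins, 2021). What we add is a replay rule that balances the steps of an arbitrary algorithm, with no prior and no model. Signal strength in linear regression can be estimated from about $\sqrt d$ samples (Ingster et al., 2010; Dicker, 2014; Kong and Valiant, 2018). Foster et al. (2019) and Kong et al. (2020) brought this fact to contextual bandits, and we use their type of estimator.

## 3 Setting and Notation

A decision problem consists of a set of instances and a set of policies that is closed under finite mixtures. The learner first receives an offline dataset, whose law may depend on the instance in any way. In round $t$ it plays a policy $\pi_t$ and receives an observation. Given the past, the law of this observation depends only on $\pi_t$ and the instance.

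The expected reward $V(\pi)$ is linear under mixtures. On each instance, the values $V(\pi)$ lie in an interval of length 2. This covers stochastic bandits, contextual bandits, and episodic MDPs and POMDPs, where one round is one episode.

Let $\pi_0$ be the logging policy and $V^*=\sup_\pi V(\pi)$. The two regrets are
$$R(t)=\sum_{s\le t}\big(V^*-V(\pi_s)\big),\qquad R^{\log}(t)=\sum_{s\le t}\big(V(\pi_0)-V(\pi_s)\big).$$
An algorithm is **$B$-safe in mean** at time $t$ if $\mathbb E R^{\log}(t)\le B$ on every instance. It is **$(B,\delta)$-safe** at time $t$ if $\mathbb P(R^{\log}(t)>B)\le\delta$ on every instance.

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\asymp$ for equality up to such constants, $|\cdot|$ for the Euclidean norm, and set $1/0=\infty$.

## 4 The Staggered Start (Stagger) Algorithm

We begin with an example in which restarting with doubled horizons fails.

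**The box problem.** The logging policy earns 0. There are $K\ge16$ other arms, with $K$ even. Exactly one of them pays $+1$ and the rest pay $-1$, without noise.

Given a horizon $n\ge 2K$, try the arms in turn and keep the good one. Given $n<2K$, follow the logging policy. For every $n$, this gives $R^{\log}(n)\le0$ and $R(n)\le\min\{n,2K\}\le\sqrt{2Kn}$.

Now run these algorithms in sequence for $n=1,2,4,\dots$, with the good arm placed uniformly at random. After $K/2$ rounds of the first search, the expected regret against the logging policy is $K/4-1/2$.

Our remedy is to start each run at a random time. In a given round, the learner is then exploring with some probability and has already finished with some other probability. A learner that has finished replays steps of its run. We choose the replay probabilities so that, overall, *every step of the run is equally likely to be played*.

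Let $\mathcal A_1,\mathcal A_2,\mathcal A_4,\dots$ be any algorithms, where $\mathcal A_n$ is meant for horizon $n$. Let $\pi^n_1,\dots,\pi^n_n$ be the policies played in a run of $\mathcal A_n$, and let $\bar\pi^n$ be their uniform mixture. The average reward of $\mathcal A_n$ on the current instance is
$$v(n)=\mathbb E\,V(\bar\pi^n).$$

> **Algorithm 1: Stagger.** Input: $\eta\in(0,1]$. Set $\kappa_k=4k+\lceil2\ln(2/\eta)\rceil$.
>
> Run $\mathcal A_1$ in round 1. Then, for phases $k=1,2,\dots$:
>
> 1. Set $n=2^k$ and $L=\kappa_kn$. For $u\in\mathbb Z$, let $Q_u=(1-1/n)^{(L-u)_+}$ and $q_u=Q_u-Q_{u-1}$.
> 2. Draw $\tau^*\in\mathbb Z$ with $\mathbb P(\tau^*=u)=q_u$, and set $\tau=\max\{\tau^*,1\}$.
> 3. In round $u=1,\dots,L+n-1$ of the phase:
>    - If $u<\tau$, play $\bar\pi^{n/2}$.
>    - If $\tau\le u<\tau+n$, execute the next step of $\mathcal A_n$.
>    - If $u\ge\tau+n$, replay $\pi^n_j$, where $j\in\{1,\dots,n\}$ is drawn with probability
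> $$\mu_u(j)=\frac{Q_u/n-q_{u-j+1}}{Q_{u-n}}.$$
>
> Each $\mathcal A_n$ sees only the offline data and the observations from its own $n$ steps.

Write $\lambda_t=\ln(et/\eta)$.

**Theorem 1.** *There are powers of two $n_t\asymp\lceil t/\lambda_t\rceil$ with $n_t\le 2t$, weights $w_t\in[0,1]$, and errors $e_t\ge0$ with $\sum_te_t\le\eta$, all depending only on $t$ and $\eta$, for which the following holds. For every decision problem, every family $(\mathcal A_n)$, every instance and every round $t$, Stagger satisfies*
$$\Big|\,\mathbb E V(\pi_t)-(1-w_t)\,v(n_t/2)-w_t\,v(n_t)\Big|\le e_t .$$
*For $t=1$ we take $n_1=w_1=1$.*

*Sketch of Proof:* Step $j$ is executed in round $u$ with probability $q_{u-j+1}$, and the replays raise this to $Q_u/n$ for every $j$. This is possible when $q_u\le Q_u/n$, and the chosen $Q_u$ grows as fast as that condition allows. The only error comes from the rare event $\tau^*<1$. See Section 6. □

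Since $n_t/2\ge ct/\lambda_t$, the next statement is immediate.

**Corollary 1.** *Fix an instance and a benchmark value $V^\circ$. Let $h$ be nonincreasing on $(0,\infty)$, and suppose $V^\circ-v(n)\le h(n)$ for all powers of two $n\le2t$. Then*
$$V^\circ-\mathbb EV(\pi_t)\le h(ct/\lambda_t)+e_t.$$

Summing over rounds gives the following conversions. They hold simultaneously for the logging policy, the optimal policy and every other benchmark.

| Expected regret of each $\mathcal A_n$ at time $n$ | Expected regret of Stagger at every time $t$ |
|---|---|
| at most $\beta n$ | at most $\beta t+\eta$ |
| at most $M\sqrt n$ | at most $CM\sqrt{t\lambda_t}+\eta$ |
| at most $B$ | at most $CB\lambda_t^2+\eta$ |

The guarantee of OtO against the logging policy has the form of the first row, where only $\eta$ is lost. The corollary also controls each round separately. In expectation, safety at the horizon, safety at all times and safety in each round are thus equivalent up to logarithms and $\eta$.

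The slowdown cannot be improved, even by an algorithm designed for one problem.

**Proposition 1.** *In the box problem, let $B>0$ and $T\le\frac K8\ln\frac K{16B}$. Any algorithm that is $B$-safe in mean at all $t\le T$ has $\mathbb ER(T)\ge T/2$ on some instance.*

Take $K\ge256$, $B=\eta$, and the largest allowed $T$. The lower bound is then of order $\sqrt{KT\lambda_T}$, which matches the second row of the table.

Theorem 1 averages over the start time, so a single run of Stagger may still be far behind. A guarantee with confidence requires a slower schedule.

**Proposition 2.** *Let $\beta\ge0$ and $\delta\in(0,1)$. Suppose each $\mathcal A_n$ is $(\beta n,\delta_n)$-safe at time $n$, with $\sum_n\delta_n\le\delta$, and satisfies $\mathbb ER(n)\le M\sqrt n$. Then a single algorithm is $(\beta t,2\delta)$-safe and satisfies $\mathbb ER(t)\le CM\sqrt{t/\delta}$ at every time $t$.*

The next section shows that the factor $\delta^{-1/2}$ is needed in a familiar model.

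## 5 Regret Analysis of Linear Contextual Bandits

Each round has an independent context $x\sim\mathcal N(0,I_d)$. Arm 0 is an incumbent whose reward is known and normalized to zero. Arm 1 returns
$$y=f(x)+\xi,\qquad f(x)=\alpha+\langle\theta,x\rangle,\qquad|\alpha|\le1,\quad|\theta|\le1,$$
where $\xi$ is independent centered Gaussian noise of unknown variance at most 1.

A policy $\pi:\mathbb R^d\to[0,1]$ gives the probability of choosing arm 1. Thus $V(\pi)=\mathbb E[\pi(x)f(x)]$, and the optimal value is $\Delta:=\mathbb Ef(x)_+$.

The log is dominated by the incumbent, so we take $\pi_0\equiv0$. It also contains $m\ge0$ independent samples $(x,y)$ of arm 1. (If it contains $m_0$ samples of arm 0, using the empirical arm frequencies as $\pi_0$ would move the benchmark by at most $m/(m+m_0)$ per round.)

The learner knows that it will be judged at one of the times $g,2g,\dots,T$, where $g$ divides $T$. A known horizon is the case $g=T$, and an unknown horizon is the case $g=1$. Table 1 summarizes the main cases before we give the full statement.

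| Horizon and guarantee | No samples of arm 1 ($m=0$) | Negligible budget ($B=1/T$) |
|---|---|---|
| Known, probability $1-1/T$ | $\sqrt{dT}+\sqrt d\,T/B$ | $T\sqrt{d/(m+T)}+Td^{1/4}/\sqrt m$ |
| Unknown, in mean | $\sqrt{dT}+\sqrt d\,T/B$ | $T\sqrt{d/(m+T)}+Td^{1/4}/\sqrt m$ |
| Unknown, probability $1-1/T$ | $\sqrt{dT}+d\,T/B$ | $T\sqrt{d/m}$ |

*Table 1: Optimal regret with budget $B$ against the logging policy, up to logarithms and capped at $T$.*

### 5.1 The optimal trade-off

Fix $B\ge0$ and $\delta\in(0,1/8]$. Let $\ell=\ln\big(8d(m+T)/\delta\big)$ and
$$\rho_g(t)=\min\Bigg\{1,\ \underbrace{\sqrt{\frac d{m+t}}}_{\text{learning}}+\underbrace{\min\Big\{\frac{\sqrt d}B,\frac{d^{1/4}}{\sqrt m}\Big\}}_{\text{testing}}+\underbrace{\min\Big\{\frac dB,\sqrt{\frac d{m+g+\delta t}}\Big\}}_{\text{unknown horizon}}\Bigg\}.$$

**Theorem 2.** *For all $d,m,T,g,B,\delta$ as above:*

*(a) There is an algorithm that is $(B,\delta)$-safe at each of the times $g,2g,\dots,T$ and satisfies $\mathbb ER(t)\le C\ell^{5/2}\,t\rho_g(t)$ on every instance, for all $t\le T$.*

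*(b) Every algorithm that is $(B,\delta)$-safe at each of these times has $\mathbb ER(T)\ge c\ell^{-2}\,T\rho_g(T)$ on some instance.*

*Sketch of Proof:* The algorithm first estimates $\Delta$ within a factor of two, which takes about $\sqrt d/\Delta^2$ samples. It then knows that exploration pays off after about $d/\Delta^2$ rounds. If the budget cannot cover that period, the algorithm places it between two evaluation times, or at a random time.

For the lower bound, we show that any algorithm loses reward during its first $d/\Delta^2$ or so uses of arm 1, however it selects the contexts. See Appendices A.3 and A.4. □

**Corollary 2.** *Let $B\ge1/T$. Among algorithms that are $B$-safe in mean at all $t\le T$, the optimal worst-case value of $\mathbb ER(T)$ is $T\rho_T(T)$, up to powers of $\ln(8d(m+T))$.*

### 5.2 What the horizon is worth

We ignore logarithms in this discussion.

*Without offline samples.* Let $m=0$, $T\ge d^2$, $B=\sqrt T$ and $\delta=1/T$. The optimal regret is $\sqrt{dT}$ with a known horizon and $d\sqrt T$ with an unknown one. No reduction, by doubling or otherwise, can close this gap.

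*With a small offline sample.* Let $d$ be large, $T\ge d^{3/2}$ and $m=T/\sqrt d$. A horizon-aware learner attains the minimax regret $\sqrt{dT}$ with $B=0$. The offline data tell it in advance whether exploration will pay off by time $T$. By part (b), however, every learner with this regret is about $\sqrt{dT}$ behind the logging policy at some earlier time, with non-negligible probability, on some instance.

*The confidence level.* Let $B=0$, $m=\delta T\ge d$ and $d\ge\delta^{-2}$. Horizon-aware algorithms have regret $\sqrt{dn}$ for all $n\le T$, whereas $g=1$ forces regret $\sqrt{dT/\delta}$. Proposition 2 is therefore tight up to logarithms.

## 6 Proof of the Main Theorem (Theorem 1)

Round 1 has expected value $v(1)$, so we set $e_1=0$. Fix a phase $k\ge1$, with $n=2^k$ and $L=\kappa_kn$.

**The replay rule is a distribution.** We have $q_u=Q_u/n$ for $u\le L$ and $q_u=0$ for $u>L$. Since $Q$ is positive and nondecreasing, $q_{u-j+1}\le Q_u/n$ for $j\ge1$, and so $\mu_u(j)\ge0$. Moreover,
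$$\sum_{j=1}^n\big(Q_u/n-q_{u-j+1}\big)=Q_u-(Q_u-Q_{u-n})=Q_{u-n}.$$
Since $\tau\le L$, the run of $\mathcal A_n$ ends within the phase.

**All steps are equally likely.** Draw the replay indices for all rounds in advance, independently of $\tau^*$. Let $J_u=0$ if $u<\tau$. Otherwise, let $J_u$ be the index of the step executed or replayed in round $u$. Define $J_u^*$ in the same way with $\tau^*$ in place of $\tau$. Then $\mathbb P(J^*_u=0)=1-Q_u$, and for $1\le j\le n$,
$$\mathbb P(J_u^*=j)=q_{u-j+1}+Q_{u-n}\,\mu_u(j)=Q_u/n.$$
The two indices can differ only when $\tau^*\le0$, which has probability $(1-1/n)^L\le e^{-\kappa_k}$.

**From indices to rewards.** Condition on the start times and replay indices of all phases. Each $\mathcal A_n$ receives only the offline data and responses to its own policies, so its run has the same law as a stand-alone run. The conditional expected value of round $u$ is therefore $v(n/2)$ if $J_u=0$, and $\mathbb EV(\pi^n_j)$ if $J_u=j$.

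These numbers lie in an interval of length 2. The inequality of the theorem follows with
$$n_t=n,\qquad w_t=Q_u,\qquad e_t=2e^{-\kappa_k}.$$

**The total error.** Phase $k$ has at most $2^k(\kappa_k+1)$ rounds. Using $x+1\le2e^{x/2}$,
$$\sum_te_t\le4\sum_{k\ge1}2^ke^{-\kappa_k/2}\le2\eta\sum_{k\ge1}(2/e^2)^k\le\eta .$$

**The slowdown.** If $t$ lies in phase $k$, then $2^{k-1}\le t\le2^{k+1}(\kappa_k+1)$. Hence $n_t\le2t$ and $\kappa_k\asymp\lambda_t$. For $k\ge2$, the preceding phase also gives $t\ge2^{k-1}\kappa_{k-1}$, so $n_t\asymp t/\lambda_t$. For $k=1$, we have $n_t=2$ and $t\le C\lambda_t$. In both cases $n_t\asymp\lceil t/\lambda_t\rceil$. □

## 7 Conclusions

In expectation, every balance between optimism and pessimism that is achievable with a known horizon is achievable without it, round by round, after an optimal logarithmic slowdown. With high probability, the two problems can differ polynomially. In the contextual model, the required budget is the cost of testing for an improvement when the horizon is known, and the cost of learning one when it is not.

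Theorem 1 and Proposition 2 are general. Theorem 2 concerns two arms and Gaussian contexts, leaves a logarithmic gap, and uses a subroutine that is not computationally efficient. It remains open which problems have no polynomial price for high-probability guarantees.

## References

- Besson, L. and Kaufmann, E. (2018). What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.
- Beygelzimer, A., Langford, J., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Chandak, K., Kitamura, T. and Tan, X. (2026). Offline-to-online learning in linear bandits. arXiv:2606.04305.
- Chandak, K., Tkachuk, V., Tan, X. and Szepesvári, C. (2026). Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.
- Cutkosky, A., Dann, C., Das, A. and Zhang, Q. (2022). Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274.
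- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- Foster, D., Krishnamurthy, A. and Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.
- Garcelon, E., Ghavamzadeh, M., Lazaric, A. and Pirotta, M. (2020). Improved algorithms for conservative exploration in bandits. arXiv:2002.03221.
- Harvey, N., Liaw, C., Perkins, E. and Randhawa, S. (2020). Optimal anytime regret for two experts. *FOCS*.
- Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kazerouni, A., Ghavamzadeh, M., Abbasi-Yadkori, Y. and Van Roy, B. (2017). Conservative contextual linear bandits. *NeurIPS*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
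- Kremer, I., Mansour, Y. and Perry, M. (2014). Implementing the "wisdom of the crowd". *Journal of Political Economy*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. arXiv:1511.00048.
- Sellke, M. and Slivkins, A. (2021). The price of incentivizing exploration: a characterization via Thompson sampling and sample complexity. *EC*.
- Sentenac, F., Lee, I. and Szepesvári, C. (2025). Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259.
- Wu, Y., Shariff, R., Lattimore, T. and Szepesvári, C. (2016). Conservative bandits. *ICML*.
- Yang, Y., Wu, T., Zhong, H., Garcelon, E., Pirotta, M., Lazaric, A., Wang, L. and Du, S. (2022). A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

Place the good arm uniformly at random. Let $F_t$ be the probability that it is pulled within the first $t$ rounds. Let $Z_t$ count the distinct arms, among the $K$, tried in those rounds up to and including the good one.

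For $j\le K/2$, the $j$-th new arm is good with conditional probability at most $2/K$. Hence
$$F_t\le\tfrac2K\mathbb EZ_t+\mathbb P(Z_t>K/2)\le\tfrac4K\mathbb EZ_t.$$
The expected number of bad pulls is at least $\mathbb EZ_t-F_t$. The expected number of good pulls is at most $\sum_{s\le t}F_s$. Safety and $K\ge16$ therefore give
$$\tfrac K8F_t\le\big(\tfrac K4-2\big)F_t\le B+\sum_{s<t}F_s.$$
By induction, $F_t\le\frac{8B}K(1+\frac8K)^{t-1}$, which is at most $\frac12$ for $t\le T$. Each of these rounds has expected regret at least $1-F_t\ge\frac12$. □

### A.2 Proof of Proposition 2

Modify Stagger as follows. Set $L=\lceil n/\delta\rceil$, draw $\tau$ uniformly from $\{1,\dots,L\}$, and play $\bar\pi^n$ once the run has ended.

*Safety.* At a fixed time $t$, a run has started but not finished with probability at most $(n-1)/L\le\delta$. With probability at least $1-\delta$, every run satisfies $V(\bar\pi^n)\ge V(\pi_0)-\beta$. Outside these two failure events, the first $t$ rounds consist of complete runs and plays of their mixtures. So $R^{\log}(t)\le\beta t$.

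*Regret.* A phase with parameter $n$ has at most $2n/\delta$ rounds. The run of $\mathcal A_n$ and the plays of $\bar\pi^n$ thus occupy at most $6n/\delta$ rounds. Regret is nonnegative, so they contribute at most $6M\sqrt n/\delta$ in expectation.

If $t$ lies in a phase with $n\ge4$, then $n\le2\delta t$, and summing over phases gives $CM\sqrt{t/\delta}$. Otherwise $t\le5/\delta$ and each round has expected regret at most $CM$, which gives the same bound. □

### A.3 Proof of Theorem 2(a)

Here "with high probability" means with failure probability at most $e^{-A\ell}$. The universal constant $A$ can be made as large as needed by increasing the other constants.

Let $r=|\theta|$ and $\Gamma(\alpha,r)=\mathbb E(\alpha+rZ)_+$, where $Z$ is standard normal. Then $\Delta=\Gamma(\alpha,r)$. For $r\ge0$, the function $\Gamma$ is nondecreasing and 1-Lipschitz in each argument.

**Lemma 1.** *From $n\ge0$ independent samples of arm 1, one can compute $\hat\alpha,\hat r,\hat\theta$ such that, with high probability,*
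$$|\hat\alpha-\alpha|,\ |\hat r-r|\le\gamma_n:=\frac{C_0\sqrt\ell\,d^{1/4}}{\sqrt{n+1}},\qquad|\hat\theta-\theta|\le C\sqrt{\frac{d\ell}{n+1}}.$$

*Proof.* If $n\le C\ell$, output zeros. Otherwise, note that $\mathbb Ey=\alpha$, $\mathbb E[yx]=\theta$ and $\mathbb Ey^4\le C$. By Cauchy–Schwarz, $\operatorname{Cov}(yx)\preceq CI$. Coordinatewise medians of $C\ell$ group means give $\hat\alpha$ and $\hat\theta$.

Let $U$ and $U'$ be averages of $yx$ over two disjoint groups of size $k$. Then $\langle U,U'\rangle$ has mean $r^2$ and variance at most $C(r^2/k+d/k^2)$. With probability at least $3/4$,
$$|\langle U,U'\rangle-r^2|\le C\big(r/\sqrt k+\sqrt d/k\big).$$
On this event, $\big|\sqrt{\langle U,U'\rangle_+}-r\big|\le Cd^{1/4}/\sqrt k$. To see this, divide by $r$ when $r\ge d^{1/4}/\sqrt k$, and take square roots otherwise. Let $\hat r$ be the median of $C\ell$ independent copies, with $k\asymp n/\ell$. □

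**The test.** Fix $\varepsilon\ge1/(m+T)$, and play arm 1 on every context. After $n=0,1,2,4,\dots$ rounds, apply Lemma 1 to all $m+n$ samples and set
$$\Delta^\pm=\Gamma\big(\hat\alpha\pm\gamma_{m+n},\ (\hat r\pm\gamma_{m+n})_+\big).$$
Stop as soon as $\Delta^+\le\max\{2\Delta^-,\varepsilon\}$. Let $n_{\rm test}$ be the number of rounds used.

**Lemma 2.** *Let $\omega=\max\{\Delta,\varepsilon,|\alpha|\ell^{-3/2}\}$. With high probability:*

1. *the output satisfies $\Delta^-\le\Delta\le\max\{2\Delta^-,\varepsilon\}$;*
2. *$n_{\rm test}=0$ if $24\gamma_m\le\varepsilon$;*
3. *if $n_{\rm test}>0$, then $m+n_{\rm test}\le C\ell\sqrt d/\omega^2$.*

*Proof.* Assume the bounds of Lemma 1 at the $O(\ell)$ checks with $n\le C\ell\sqrt d(m+T)^2$. The argument below shows that the test stops at one of them.

The function $\Psi(u)=\Gamma(\alpha+u,(r+u)_+)$ is nondecreasing and 2-Lipschitz. At a check of width $\gamma$,
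$$\Psi(-2\gamma)\le\Delta^-\le\Delta\le\Delta^+\le\Psi(2\gamma).$$
This gives claim 1, and also $|\Delta^\pm-\Delta|\le4\gamma$.

Suppose $24\gamma\le\max\{\Delta,\varepsilon\}$. If $\Delta\ge\varepsilon/2$, then $\gamma\le\Delta/12$ and $\Delta^+\le2\Delta^-$. Otherwise $\Delta^+\le\varepsilon$. The test stops in either case, which gives claim 2.

For claim 3, it suffices to show that the test stops when $\gamma\le c\omega$. Since $\Delta\ge\alpha$, the remaining case is $\alpha<0$ and $\gamma\le c|\alpha|\ell^{-3/2}$.

Consider any $|u|\le2\gamma$ with $\Psi(u)>\varepsilon/2$. Then $|\alpha|-u\ge|\alpha|/2$ and $0<r+u\le2$. Put $z=(|\alpha|-u)/(r+u)>0$, and let $\varphi$ be the standard normal density. We have
$$\Psi(u)=(r+u)\,\varphi(z)\int_0^\infty se^{-zs-s^2/2}\,ds,\qquad\Psi'(u)=\mathbb P(Z>z)+\varphi(z)\le3\varphi(z).$$
The integral lies between $c/(1+z)^2$ and 1. The upper bound gives $\varphi(z)\ge\varepsilon/4$, so $z\le\sqrt{2\ell}$. The lower bound then gives
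$$\frac{\Psi'(u)}{\Psi(u)}\le\frac{C(1+z)^2z}{|\alpha|-u}\le\frac{C\ell^{3/2}}{|\alpha|}.$$
Thus $\ln\max\{\Psi,\varepsilon/2\}$ increases by at most $\ln2$ on $[-2\gamma,2\gamma]$. It follows that $\Psi(2\gamma)\le\max\{2\Psi(-2\gamma),\varepsilon\}$, and the test stops. □

**Lemma 3.** *For $D=Cd\ell^2$, there is an algorithm $\mathcal L$ that, with high probability, satisfies $R(n)\le n\sqrt{D/(m+n)}$ for all $1\le n\le T$.*

*Proof.* For any $f'$, the policy $\mathbf 1\{f'>0\}$ has value at least $\Delta-\mathbb E|f-f'|$. During the first $m$ rounds, use this policy with the offline estimate from Lemma 1. It loses at most $C\sqrt{d\ell/m}$ per round.

Afterwards, run Exp4.P in epochs of doubling length. We use Theorem 2 of Beygelzimer et al. (2011), for two actions, rewards in $[0,1]$, and $N$ experts including the uniform one. If $\ln(N/\delta')\le2n$, it states that the realized regret to the best expert over $n$ rounds is at most $6\sqrt{2n\ln(N/\delta')}$, with probability at least $1-\delta'$.

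As experts, take the uniform policy and the policies $\mathbf 1\{f'>0\}$, where $f'$ ranges over a $1/T$-net of the model in $L_1$. Then $\ln N\le Cd\ell$. Clip rewards at $\pm C\sqrt\ell$, which with high probability changes nothing, and rescale them to $[0,1]$.

Realized rewards differ from policy values by $C$-subgaussian martingale differences. An epoch of length $n$ therefore has regret at most $C\ell\sqrt{dn}$ with high probability. This bound is trivial when the condition on $n$ fails. It also covers prefixes of the epoch, because regret is nonnegative. Summing over epochs proves the lemma. □

> **Algorithm 2: Test-then-Invest.** Run the test with
> $$\varepsilon=\max\Big\{\tfrac1{m+T},\ \min\big\{C_1\ell^{5/2}\sqrt d/B,\ 24\gamma_m\big\}\Big\}.$$
> If $\Delta^-<\varepsilon/2$, follow $\pi_0$ forever. Otherwise set $n_0=\lceil D/(\Delta^-)^2\rceil$. Follow $\pi_0$ until the time given by the first applicable rule below, and run $\mathcal L$ from then on.
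>
> 1. If $m\ge n_0$ or $B\ge D/(2\Delta^-)$, start at once.
> 2. If $g\ge n_0$, start as soon as the next multiple of $g$ is at least $n_0$ rounds away.
> 3. Otherwise, wait a uniformly random number of rounds in $\{0,\dots,\lceil2n_0/\delta\rceil-1\}$.

We work on the events of Lemmas 2 and 3. They fail with probability at most $\delta/(2(m+T))$, which adds at most $t/(m+T)\le t\rho_g(t)$ to the expected regret.

**Safety.** If the test uses any rounds, then $\varepsilon<24\gamma_m$, so $\varepsilon\ge C_1\ell^{5/2}\sqrt d/B$. Since $\omega^2\ge\varepsilon|\alpha|\ell^{-3/2}$, the contribution of the test to $R^{\log}$ never exceeds
$$n_{\rm test}|\alpha|\le C\ell^{5/2}\sqrt d/\varepsilon\le B/2,$$
provided $C_1$ is large enough.

After $n$ rounds, $\mathcal L$ has contributed at most $n\sqrt{D/(m+n)}-n\Delta^-$. This is always at most $D/(4\Delta^-)$, and it is nonpositive once $m+n\ge n_0$. We check the three rules.

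- Under rule 1, the contribution is always at most $B/2$.
- Under rule 2, every multiple of $g$ has $n=0$ or $n\ge n_0$.
- Under rule 3, a fixed time has $0<n<n_0$ with conditional probability at most $\delta/2$.

This proves safety.

**Regret.** By Lemma 2 and the monotonicity of $n/\sqrt{m+n}$, the test contributes at most
$$(\Delta+|\alpha|)\min\{t,n_{\rm test}\}\le C\ell^2d^{1/4}\,t/\sqrt{m+t}.$$
The algorithm $\mathcal L$ contributes at most $t\sqrt{D/(m+t)}$. If $\Delta^-<\varepsilon/2$, then $\Delta\le\varepsilon$, and following $\pi_0$ costs at most $t\varepsilon$.

It remains to bound the cost of waiting under rules 2 and 3. There $\Delta\le2\Delta^-$, and the failure of rule 1 gives
$$\Delta\le\min\{2\sqrt{D/m},\ D/B\}.$$

- Under rule 2, the wait is less than $n_0\le CD/\Delta^2$. It costs at most $\Delta\min\{t,n_0\}\le C\sqrt{Dt}$. Together with the last display, the cost is at most $Ct\sqrt{D/(m+t)}$.
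- Under rule 3, we also have $\Delta\le2\sqrt{D/g}$. The wait is at most $CD/(\delta\Delta^2)$, so it costs at most $C\sqrt{Dt/\delta}$. Altogether, the cost is at most $Ct\min\{D/B,\sqrt{D/(m+g+\delta t)}\}$.

Adding these terms and using $R(t)\le2t$ proves part (a). □

### A.4 Proof of Theorem 2(b)

**Selecting contexts helps little.** Let $\pi$ be a policy, $p=\mathbb E\pi(x)$ and $\tilde p=p+1/(m+T)$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$ and every polynomial $P$ of degree at most $k$. For $k\le2$, Hölder's inequality and $\tilde p^{-1/\ell}\le e$ give
$$\mathbb E[\pi P^2]\le p^{1-1/\ell}\|P\|_{2\ell}^2\le C\ell^k\,\tilde p\;\mathbb EP^2.\tag{1}$$
By Cauchy–Schwarz, the vector $b=\mathbb E[\pi(x)x]$ then satisfies
$$|b|\le\min\{1,\ C\sqrt\ell\,\tilde p\}.\tag{2}$$

**The prior.** Fix a scale $0<a\le c$. Let $\alpha=-a$, let the noise variance be $1/2$, and draw $\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=a^2/d$. Below, $\mathbb P$ and $\mathbb E$ include this draw. The instance belongs to the model when $|\theta|\le1$.

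Let $p_t$ and $b_t$ be the quantities above for $\pi_t$, and put $N_t=\sum_{s\le t}p_s$. Then
$$R^{\log}(t)=aN_t-\sum_{s\le t}\langle\theta,b_s\rangle.\tag{3}$$

**The stopped experiment.** Fix a real number $n\ge0$, and let $S=\max\{0\le t\le T:N_t\le n\}$. Whether $t\le S$ is known before the context of round $t$ is drawn.

The stopped experiment consists of the learner's random seed, the offline data and the first $S$ rounds. Regard the offline samples as $m$ initial steps with policy $\pi\equiv1$. The values $\tilde p$ of all its steps sum to at most $\bar n:=m+n+1$.

After step $i$, the posterior is $\mathcal N(\theta_i,\Sigma_i)$ with $\Sigma_i\preceq\sigma^2I$. We freeze it when the experiment ends. The quantity $\chi_i=a^2-\operatorname{tr}\Sigma_i$ starts at zero. A pull of arm 1 at context $x$ increases it by
$$\frac{|\Sigma_{i-1}x|^2}{1/2+x^\top\Sigma_{i-1}x}\le2\sigma^4|x|^2.$$
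Put $\zeta^2=\ell\bar na^4/d$. Applying (1) to each coordinate gives $\mathbb E\chi_{\rm end}\le C\zeta^2$. The law of total variance gives $\mathbb E|\theta_{\rm end}|^2=\mathbb E\chi_{\rm end}$. By Doob's inequality,
$$\mathbb E\max_i|\theta_i|^2+\mathbb E\chi_{\rm end}\le C\zeta^2.\tag{4}$$

**Lemma 4.** *If $\zeta\le ca$ and $\mathbb P(S=T)\ge1/4$, then $\mathbb ER(T)\ge caT$ on some instance of the model.*

*Proof.* Regret is nonnegative in each round, and $V(\pi_t)\le\langle\theta,b_t\rangle$. The average regret under the prior is therefore at least
$$\mathbb E[S\Delta]-\mathbb E\sum_{t\le S}\langle\theta,b_t\rangle.$$
In the second term we may replace $\theta$ by its posterior mean before round $t$. By (2) and (4), this term is at most $CT\zeta$.

The chi-square Chernoff bound gives $\mathbb P(|\theta|<a/16)\le(e/256)^{d/2}\le1/8$. Hence $\mathbb E[S\Delta]\ge aT\,\Gamma(-1,1/16)/8$.

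Finally, draws outside the model contribute at most $T\,\mathbb E[(a+|\theta|)\mathbf 1\{|\theta|>1\}]\le2a^2T$ to the average regret. For small enough $a$ and $\zeta/a$, the claim follows. □

We apply the lemma once for each term of $\rho_g(T)$.

**(i) Learning.** Take $n=T$, so that $S=T$. The lemma applies with
$$a=c\ell^{-1/2}\min\big\{1,\sqrt{d/(m+T)}\big\}.$$

**(ii) Testing.** Take $n=B/a$. Let $\mathbb P_0$ be the law of the stopped experiment on the instance with $\alpha=-a$, $\theta=0$ and noise variance $1/2+a^2$. There $R^{\log}(T)=aN_T$, so safety at time $T$ gives $\mathbb P_0(S=T)\ge7/8$.

Under $\mathbb P$, a pull of arm 1 in step $i$ has predictive law
$$\mathcal N\big(-a+\langle\theta_{i-1},x\rangle,\ 1/2+x^\top\Sigma_{i-1}x\big).$$
Using $w-1-\ln w\le(w-1)^2/w$, its divergence from the corresponding law under $\mathbb P_0$ is at most
$$\langle\theta_{i-1},x\rangle^2+4\big(x^\top\Sigma_{i-1}x-a^2\big)^2.$$
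For the second term,
$$\mathbb E_x\big(x^\top\Sigma_{i-1}x-a^2\big)^2=2\operatorname{tr}\Sigma_{i-1}^2+\chi_{i-1}^2\le2a^4/d+\chi_{i-1}.$$
The chain rule, (1) and (4) now bound the divergence between the stopped experiments:
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le C\ell^2\bar n\zeta^2=C\ell^3\bar n^2a^4/d.$$
Choose
$$a=c\ell^{-3/2}\min\big\{1,\ \sqrt d/B,\ d^{1/4}/\sqrt m\big\}.$$
Then $\ell^{3/2}\bar na^2\le c\sqrt d$, so the divergence is at most $1/2$ and $\zeta\le ca$. Pinsker's inequality gives $\mathbb P(S=T)\ge3/8$, and the lemma applies.

**(iii) Unknown horizon.** We seek a bound of order $aT$ for
$$a=c\ell^{-2}\min\Big\{1,\ \frac dB,\ \sqrt{\frac d{m+g+\delta T}}\Big\}.$$
This minimum is at most $\sqrt d$ times the one in (ii). So (ii) already gives the bound when $d\le C_2\ell$, and we may assume $d>C_2\ell$ for a large constant $C_2$.

Take $n=64(B/a+g+\delta T)$. Our choices ensure that $\sqrt\ell\,(\zeta+\sigma)\le ca$. Let $X=\sum_{t\le S}|\langle\theta,b_t\rangle|$. Conditioning on the stopped experiment and using (2) and (4),
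$$\mathbb EX\le\mathbb E\Big[(|\theta_{\rm end}|+\sigma)\sum_{t\le S}|b_t|\Big]\le C\sqrt\ell\,n(\zeta+\sigma)\le\frac{an}{32}.$$
Thus $\mathbb P(X>an/4)\le1/8$. Also, $\mathbb P(|\theta|>1)\le a^2\le1/8$.

Consider the event
$$E=\{X\le an/4,\ \ |\theta|\le1,\ \ S<T\}.$$
On $E$ we have $S\ge N_S>n-1$. Since $N_t$ grows by at most 1 per round, every integer $t\in[S-n/4,S]$ has $N_t\ge n/2$. By (3), each such $t$ has $R^{\log}(t)\ge an/4>B$. This interval contains at least $n/(8g)$ multiples of $g$.

On each instance of the model, safety bounds the expected number of multiples of $g$ with $R^{\log}>B$ by $\delta T/g$. Therefore
$$\mathbb P(E)\le8\delta T/n\le1/8.$$
It follows that $\mathbb P(S=T)\ge5/8$, and the lemma applies.

The largest of the three bounds is at least $c\ell^{-2}T\rho_g(T)$. □

### A.5 Proof of Corollary 2

*Lower bound.* Step (i) above does not use safety. Step (ii) uses it only on an instance where $R^{\log}(T)\ge0$. By Markov's inequality, it goes through for safety in mean with $n=8B/a$. These two steps suffice, because the third term of $\rho_T(T)$ is at most the first.

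*Upper bound.* Set $\eta=1/(2(m+T))$ and $B'=cB/\lambda_T^2$. Let $\mathcal A_n$ be Algorithm 2 with known horizon $n$, budget $B'/2$ and confidence parameter $\min\{1/8,B'/(4n)\}$. Since $R^{\log}(n)\le2n$, this algorithm is $B'$-safe in mean at time $n$.

Apply Stagger. Only horizons $n\le2T$ are used by time $T$. By Corollary 1, for all $t\le T$,
$$\mathbb ER^{\log}(t)\le CB'\lambda_T^2+\eta\le B.$$
By the same corollary and Theorem 2(a), the expected regret in round $t$ is at most $e_t$ plus a polylogarithmic multiple of
$$\sqrt{d/(m+t)}+\min\big\{\sqrt d/B,\ d^{1/4}/\sqrt m\big\}.$$
Summing over $t\le T$ and using $R(T)\le2T$ completes the proof. □
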